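# Matching Transductive Mistake Bounds on an Unknown Graph via Random Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most online algorithms for predicting node labels are transductive: they need the whole graph before the first prediction. We determine what is lost when the graph must instead be discovered one node at a time. We give a single exploration algorithm with the following property. On any weighted graph, if some transductive learner guarantees $f(\Phi)$ mistakes on labelings of cutsize $\Phi$, with $f$ concave, then our algorithm makes at most $22f(\Phi)$ mistakes in expectation. It knows neither the graph nor $f$, and it runs in near-linear time. Against learners that know the graph and also choose the order of the nodes, the price of exploration on $n$ nodes is a factor $\Theta(\log n)$. Our protocol is that of Cesa-Bianchi, Gentile and Vitale with two changes: the revealed neighbor is random, and degrees are visible. If either change is undone, the constant 22 must be replaced by $\Omega(\sqrt n)$.

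*Keywords:* online learning, graph prediction, graph exploration, invasion percolation

## 1. Introduction

In online graph prediction a learner guesses the labels of the nodes of a graph one after another, and sees each label after guessing it. Its mistakes are usually bounded in terms of the *cutsize* $\Phi$, the total weight of the edges whose endpoints disagree. Good bounds depend strongly on the graph. A unit of cutsize can cost about $\log n$ mistakes on a path with $n$ nodes, and only about $1/n$ on a clique. Known algorithms exploit this by computing a global object in advance, such as a Laplacian kernel or a random spanning tree.

Often the graph is not available. An advertiser who reaches new customers through referrals sees a social network only as the campaign spreads. Cesa-Bianchi, Gentile and Vitale [6] modeled this by letting the learner choose a visited node, receive one of its unvisited neighbors, and predict that neighbor's label. Their algorithm CGA makes at most $\delta$ mistakes, where the *merging degree* $\delta$ counts nodes on cluster borders. This measure does not reward well-connected clusters. If two oppositely labeled cliques are joined by a perfect matching, then $\delta=n$, while a transductive learner makes $O(1)$ mistakes. That paper closes by asking how to use edge weights, how to compete with more general clusterings, and how exploration relates to transductive learning.

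We answer the last question with a general transfer theorem, which also addresses the other two. We assume that the learner sees degrees and that referrals are random, with probabilities proportional to the edge weights. Our results are as follows.

- One algorithm, INVADE, matches every concave transductive mistake bound on every weighted graph within a factor 22 (Theorem 1). The competing learner may be randomized, computationally unbounded, and designed for that graph. The guarantee extends to arbitrary labels and bounded losses.
- INVADE is within a factor $O(\log n)$ of the best learner that knows the graph and also chooses the order of the nodes. No concavity is needed here (Theorem 2).
- Every exploration algorithm must pay this logarithm, even on unweighted graphs. The same construction shows that concavity cannot be dropped from Theorem 1 (Theorem 3).
- Both of our assumptions on the protocol are necessary (Theorem 4).

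Section 2 defines the protocol and Section 3 the benchmarks. Section 4 describes the algorithm, Section 5 proves the upper and lower bounds, and Section 6 discusses the running time. Section 7 lists open questions.

### 1.1. Related work

Transductive bounds in terms of the cutsize have been obtained from the graph Perceptron [17], covers of small resistance diameter [14], embeddings into a path [15], and online routing [10]. Optimal prediction on trees is studied in [5], and random spanning trees in [7]. Learners that know the graph and choose the order are called *self-directed* [11]. Sokolov et al. [23] study them on convex labelings and on labelings with a small border. To our knowledge, no earlier result compares exploration with the best informed learner, graph by graph, in terms of the cutsize.

Our algorithm predicts along a spanning tree, so it needs a tree that seldom crosses light cuts. The strong thin tree theorem announced in [21] provides such a tree when the graph is known and well connected. Theorem 3 shows that exploration loses a logarithmic factor relative to such trees, even in expectation on a single cut. In contrast, when exploration is charged for distance traveled, a constant competitive ratio is possible [3].

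The process we use is invasion percolation [24], that is, Prim's algorithm with random edge costs. Its tree is the one underlying Karger's contraction algorithm [18], and the proof of Theorem 2 is an argument of that type. The main step is Lemma 2, which turns a mistake bound into a statement about percolation. It uses the Edwards–Sokal coupling [9, 12], the flipping argument of Peierls [22], and the idea of revealing variables while tracking their entropy, as in [19]. The Ising model was used for graph prediction in [16]; here it serves only to build an adversary. Percolation on general graphs has been derived from uniform transience [8] and from isoperimetry [13]. Our hypothesis is learnability.

## 2. The exploration/prediction protocol

Let $G=(V,E,w)$ be a connected simple graph with $n\ge2$ nodes and positive edge weights. Each node $i$ has a label $y_i\in\mathcal Y$. The graph and the labels are fixed in advance and hidden. The loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ is symmetric and vanishes on equal labels. The cutsize is
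$$\Phi(\boldsymbol y)=\sum_{(i,j)\in E}w_{ij}\,\ell(y_i,y_j).$$
For binary labels $\pm1$ we always use the zero-one loss, so the cumulative loss is the number of mistakes.

An **explorer** starts with one visited node $i_0$ and its label. The **residual weight** $r(q)$ of a visited node $q$ is the total weight of its edges to unvisited nodes. At each step $t=1,\dots,n-1$:

1. The explorer sees the residual weights and chooses a visited node $q_t$ with $r(q_t)>0$.
2. An unvisited neighbor $i_t$ of $q_t$ is drawn, with probability $w_{q_ti_t}/r(q_t)$.
3. The edges from $i_t$ to visited nodes are revealed, with their weights.
4. The explorer predicts $\widehat y_t$, sees $y_{i_t}$, and pays $\ell(\widehat y_t,y_{i_t})$.

Nodes are identified only by their order of visit. Given item 3, seeing residual weights amounts to seeing the weighted degree of each visited node. In [6], an adversary chooses $i_t$, and the explorer learns only whether $r(q)$ is positive.

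## 3. Transductive and self-directed benchmarks

A **transductive learner** knows $G$. An adversary fixes a binary labeling and an order of the nodes. The nodes are then disclosed in that order, and the learner predicts each label before seeing it. We call $f:[0,\infty)\to[0,\infty)$ a **transductive bound** for $G$ if some randomized learner makes at most $f(\Phi(\boldsymbol y))$ expected mistakes, for every binary labeling $\boldsymbol y$ and every order. Bounds that hold against adaptively chosen orders qualify as well.

The bounds of [10, 14, 15, 17] have a concave dependence on the cutsize. We will use the following version of Herbster's cluster bound [14]. Effective resistances are computed in $G$, with the weights as conductances.

**Fact 1.** *Let $\mathcal P$ be a partition of $V$ in which any two nodes of the same part have effective resistance at most $\rho>0$. Then $2|\mathcal P|+8\rho\Phi$ is a transductive bound for $G$.*

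PROOF. Let $L$ be the Laplacian, and choose a node $c(C)$ in each part $C$. Represent $i\in C$ by
$$\boldsymbol x_i=\big(\boldsymbol e_C,\ \rho^{-1/2}(L^+)^{1/2}(\boldsymbol e_i-\boldsymbol e_{c(C)})\big),$$
so that $\|\boldsymbol x_i\|^2\le2$. The vector $\boldsymbol u=\big((y_{c(C)})_{C\in\mathcal P},\ \rho^{1/2}L^{1/2}\boldsymbol y\big)$ satisfies $\boldsymbol u^\top\boldsymbol x_i=y_i$ and $\|\boldsymbol u\|^2=|\mathcal P|+4\rho\Phi(\boldsymbol y)$. Hence the Perceptron makes at most $2\|\boldsymbol u\|^2$ mistakes. □

A **self-directed learner** knows $G$ and adaptively chooses which node to predict next. Let $S_G(K)$ be the minimax expected number of mistakes of such learners over binary labelings of cutsize at most $K$. Then $1/2\le S_G(K)\le n/2$. A self-directed learner can simulate any explorer and any transductive learner, so it is the strongest of the three.

## 4. Random spanning trees and the algorithm INVADE

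The edges $(q_t,i_t)$ form a spanning tree $T$. An explorer that predicts $\widehat y_t=y_{q_t}$ pays $\sum_{(i,j)\in T}\ell(y_i,y_j)$, so the question is which random tree to grow.

A natural candidate comes from the weighted random walk. The explorer can simulate this walk, asking for a new node whenever it leaves the visited set. By the Aldous–Broder theorem [1, 4], each edge $e$ then lies in $T$ with probability $w_eR_e$, where $R_e$ is its effective resistance. The expected number of mistakes is the resistance-weighted cutsize $\Phi^{\mathrm{res}}(\boldsymbol y)$ of [7], the sum of $w_eR_e$ over the cut edges.

This can be far worse than a transductive bound, as a ladder like the one in [2] shows. Take two oppositely labeled paths, each with $m^2$ nodes and edge weights $m$, and join every $m$-th pair of corresponding nodes by a unit edge. Each of these $m$ rungs has resistance at least $1/2$, so $\Phi^{\mathrm{res}}\ge m/2$. Predicting separately on the two paths gives the transductive bound $2+O(\Phi\log m/m)$, which is $O(\log m)$ on this labeling.

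INVADE grows a different tree. Write $\mathrm{Exp}(r)$ for a fresh exponential variable of rate $r$, with $\mathrm{Exp}(0)=\infty$. Each visited node $q$ has a key $\kappa(q)$, and initially $\kappa(i_0)=\mathrm{Exp}(r(i_0))$. At step $t$:

1. Let $q_t$ be the visited node of smallest key. Receive $i_t$ and predict $y_{q_t}$.
2. For each previously visited neighbor $j$ of $i_t$, let $r$ be its residual weight before this step. Add $\mathrm{Exp}(r-w_{ji_t})$ to $\kappa(j)$, with certainty if $j=q_t$ and with probability $w_{ji_t}/r$ otherwise.
3. Set $\kappa(i_t)=\mathrm{Exp}(r(i_t))$.

Unlike CGA, this algorithm does not use the labels to steer the exploration. Our lower bounds will also hold for explorers that do.

## 5. Analysis

We first identify the tree. Throughout, $X_e$ for $e\in E$ are independent exponential variables with rates $w_e$.

**Lemma 1.** *The tree grown by INVADE has the law of the minimum spanning tree of $G$ with costs $X_e$.*

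PROOF. Run Prim's algorithm from $i_0$. For a visited node $q$, let $U(q)$ be its set of edges to unvisited nodes, and define $\kappa(q)=\min_{e\in U(q)}X_e$. We claim that, given all selected edges and all keys so far, the following holds.

- The edges between unvisited nodes have their original cost distributions.
- In each nonempty $U(q)$, one edge, chosen with probability $w_e/r(q)$, costs $\kappa(q)$. The others cost $\kappa(q)+\mathrm{Exp}(w_e)$.
- All these choices and exponential variables are independent.

This is true initially, by the standard description of the minimum of independent exponentials. Suppose it is true before step $t$. Prim's algorithm takes the cheapest edge at the node of smallest key, so $i_t$ has the law prescribed by the protocol.

For another visited neighbor $j$ of $i_t$, the edge $(j,i_t)$ is the cheapest in $U(j)$ with probability $w_{ji_t}/r(j)$, independently over $j$. If it is, or if $j=q_t$, the remaining costs at $j$ exceed the old key by independent exponentials. The key then grows by their minimum, and memorylessness restores the claim at $j$. Otherwise the key is unchanged, and the cheapest edge is distributed over the remaining edges in proportion to weight. Finally, the edges in $U(i_t)$ have their original distributions. The claim is therefore preserved, and the keys evolve as in INVADE. □

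### 5.1. Competing with transductive learners

The next lemma says that if $G$ is easy to learn, then a suitable random subgraph connects most of it to a few nodes.

**Lemma 2.** *Let $a+b\Phi$ be a transductive bound for $G$, with $b>0$, and let $\beta=13b$. There is a random pair $(\omega,Q)$, with $\omega\subseteq E$ and $Q\subseteq V$, such that:*

1. *$\omega$ contains each edge $e$ independently with probability $p_e=1-e^{-\beta w_e}$;*
2. *$\mathbb E|Q|\le16a$;*
3. *each node is connected to $Q$ in $(V,\omega)$ with probability at least $3/4$.*

The idea is to draw a random labeling and keep querying nodes whose labels are still uncertain. Each query costs any learner a constant fraction of a mistake. The random labeling may have a huge cutsize. However, once no uncertain node remains, we can replace it by the labeling that gives each node its likelier label. The cutsize of that labeling is controlled by the information in the answers, so the mistake bound forces the queries to stop early.

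PROOF. Draw $\sigma\in\{-1,+1\}^V$ from the Ising distribution $\mu(\sigma)\propto e^{-\beta\Phi(\sigma)}$. Call a node *uncertain* if both of its labels have probability greater than $1/8$, given the labels queried so far. As long as there is an uncertain node, query the first one in a fixed ordering of $V$.

Let $Q$ be the set of queried nodes and $\tau$ the transcript of queries and answers. The procedure is deterministic, so a given transcript occurs exactly when $\sigma$ agrees with its answers. Let $\pi_t\in(1/8,1/2]$ be the conditional probability of the less likely answer to the $t$-th query, and put
$$\Lambda=\mathbb E\sum_{t=1}^{|Q|}\pi_t .$$
Let $z_i$ be the likelier label of $i$ given $\tau$. Then $\boldsymbol z$ agrees with $\sigma$ on $Q$, and
$$\Pr(\sigma_i\ne z_i\mid\tau)\le1/8\qquad\text{for all }i. \tag{1}$$

*Step 1: the cutsize of $\boldsymbol z$.* Fix $\tau$ and let $F$ be the set of edges cut by $\boldsymbol z$. Coordinatewise multiplication by $\boldsymbol z$ is a bijection on labelings, and
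$$\mu(\sigma\boldsymbol z)=\mu(\sigma)\exp\Big(-\beta\sum_{(i,j)\in F}w_{ij}\sigma_i\sigma_j\Big).$$
For $(i,j)\in F$, inequality (1) gives $\Pr(\sigma_i=\sigma_j\mid\tau)\le1/4$, and hence $\mathbb E[\sigma_i\sigma_j\mid\tau]\le-1/2$. Summing over the labelings $\sigma$ that produce $\tau$, and applying Jensen's inequality, we get
$$1\ge\Pr(\tau)\,\mathbb E\Big[\exp\Big(-\beta\sum_{(i,j)\in F}w_{ij}\sigma_i\sigma_j\Big)\,\Big|\,\tau\Big]\ge\Pr(\tau)\,e^{\beta\Phi(\boldsymbol z)/2}.$$

Let $H$ be the binary entropy in nats. The ratio $H(\pi)/\pi$ is decreasing, and $8H(1/8)<13/4$. Averaging over $\tau$ and using the chain rule for entropy,
$$\mathbb E\,\Phi(\boldsymbol z)\le\frac2\beta\,\mathbb E\ln\frac1{\Pr(\tau)}=\frac2\beta\,\mathbb E\sum_{t=1}^{|Q|}H(\pi_t)\le\frac{13\Lambda}{2\beta}=\frac{\Lambda}{2b}. \tag{2}$$

*Step 2: the size of $Q$.* Run the transductive learner on the labeling $\boldsymbol z$, presenting first the nodes of $Q$ in query order and then the others. This random input is independent of the learner's coins, so the learner makes at most $a+b\,\mathbb E\Phi(\boldsymbol z)$ expected mistakes. When it predicts the $t$-th queried node, it has seen only the first $t-1$ answers and nodes determined by them. It therefore errs with conditional probability at least $\pi_t$. By (2),
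$$\Lambda\le a+b\,\mathbb E\Phi(\boldsymbol z)\le a+\Lambda/2 .$$
Hence $\mathbb E|Q|\le8\Lambda\le16a$.

*Step 3: connectivity.* Given $\sigma$, form $\eta\subseteq E$ by keeping each uncut edge $e$ independently with probability $p_e$. This is the Edwards–Sokal coupling [9]. The pair $(\sigma,\eta)$ has probability proportional to
$$\prod_{e\in\eta}p_e\prod_{e\notin\eta}(1-p_e)$$
if $\sigma$ is constant on the components of $(V,\eta)$, and probability zero otherwise. Thus, given $\eta$, the components have independent uniform signs.

Conditioning also on $\tau$ fixes only the signs of the components that meet $Q$. It follows that
$$\Pr(\sigma_i\ne z_i\mid\tau)\ge\tfrac12\Pr(i\text{ is not connected to }Q\text{ in }\eta\mid\tau).$$
By (1), the last probability is at most $1/4$.

The marginal law of $\eta$ is proportional to the product above times $2^{k(\eta)}$, where $k(\eta)$ counts components. So, given the states of the other edges, $e$ belongs to $\eta$ with probability $p_e$ or $p_e/(2-p_e)$. Both are at most $p_e$. Sampling the edges one at a time, we can therefore couple $\eta$ with a set $\omega\supseteq\eta$ distributed as in item 1. Enlarging $\eta$ preserves connections, which proves item 3. □

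We can now prove the main result. Its hypothesis concerns only binary labels, while its conclusion holds for every label space.

**Theorem 1.** *Let $f$ be any concave transductive bound for $G$. For every starting node and every labeling $\boldsymbol y\in\mathcal Y^n$, INVADE satisfies*
$$\mathbb E\sum_{t=1}^{n-1}\ell(\widehat y_t,y_{i_t})\le22\,f\big(\Phi(\boldsymbol y)\big).$$

We apply Lemma 2 in successive intervals of time. Each application brings a new set $Q$, but most of its nodes are already connected to earlier sets. The total number of new nodes is therefore a geometric series.

PROOF OF THEOREM 1. First let $f(\Phi)=a+b\Phi$ with $b>0$, and put $\beta=13b$. Realize $X_e$ as the first point of a Poisson process of rate $w_e$. For $j\ge1$, let $\omega_j$ be the set of edges with a point in $((j-1)\beta,j\beta]$. We call this interval *round $j$*. Using fresh randomness, draw $Q_j$ given $\omega_j$ so that $(\omega_j,Q_j)$ has the law in Lemma 2. Different rounds are independent.

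Say that a node is *covered* in round $j$ if $\omega_j$ connects it to $Q_j$. A given node is uncovered in all of the first $j$ rounds with probability at most $4^{-j}$. Define
$$Q^*=\bigcup_{j\ge1}\{q\in Q_j:\ q\text{ is not covered in any round before }j\}.$$
Since $Q_j$ is independent of the earlier rounds,
$$\mathbb E|Q^*|\le\sum_{j\ge1}16a\cdot4^{-(j-1)}\le22a. \tag{3}$$

A node covered in round $j$ is connected to $Q^*$ in $\omega_1\cup\dots\cup\omega_j$. This follows by induction on $j$: the node is connected in $\omega_j$ to some $q\in Q_j$, and $q$ either belongs to $Q^*$ or was covered earlier.

Consider an edge $e$ with $X_e\in(j\beta,(j+1)\beta]$, where $j\ge0$. Call it *late* if each of its endpoints is covered in one of the first $j$ rounds, and *early* otherwise. Round $j+1$ contains a point of $e$ with probability at most $\beta w_e$, independently of the earlier rounds. Therefore
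$$\Pr(e\text{ is early})\le\beta w_e\sum_{j\ge0}\min\{1,2\cdot4^{-j}\}=\tfrac53\beta w_e\le22\,b\,w_e. \tag{4}$$

By Lemma 1, we may build $T$ with Kruskal's algorithm. Whenever it adds a late edge, it merges two components that both meet $Q^*$. Hence $T$ has at most $|Q^*|$ late edges, and each costs at most 1. Combining (3) and (4),
$$\mathbb E\sum_{(i,j)\in T}\ell(y_i,y_j)\le22a+22b\sum_{(i,j)\in E}w_{ij}\ell(y_i,y_j)=22\big(a+b\Phi(\boldsymbol y)\big).$$
The case $b=0$ follows by letting $b$ decrease to zero.

Now let $f$ be concave. If $\Phi(\boldsymbol y)=0$, the loss is zero. Otherwise, take a supporting line $a+b\Phi\ge f(\Phi)$ that touches $f$ at $\Phi(\boldsymbol y)$. Since $f$ is nonnegative on $[0,\infty)$, we have $a,b\ge0$. This line is a transductive bound, so the affine case applies. □

**Remark 1.** Transductive regression bounds transfer too. Suppose two labels $\alpha,\alpha'$ satisfy $\max\{\ell(x,\alpha),\ell(x,\alpha')\}\ge\gamma$ for every prediction $x$. For the square loss on $[0,1]$, this holds with $\gamma=1/4$. Given a transductive learner with concave loss bound $f$, round each of its predictions to whichever of $\alpha,\alpha'$ gives the smaller loss. This yields the binary mistake bound $f/\gamma$. The expected loss of INVADE is thus at most $(22/\gamma)f(\Phi(\boldsymbol y))$.

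The analysis in [6] requires a partition in which every node is closer to all of its own cluster than to any other node. Theorem 1 and Fact 1 give a bound for all partitions at once.

**Corollary 1.** *Let $\rho(\mathcal P)$ be the largest effective resistance between two nodes in the same part of $\mathcal P$. The expected loss of INVADE is at most*
$$\min_{\mathcal P}\ 44\big(|\mathcal P|+4\rho(\mathcal P)\Phi(\boldsymbol y)\big),$$
*where the minimum is over all partitions of $V$.*

The guarantees of CGA and of the random walk need not be given up.

**Corollary 2.** *There is an explorer that, for every $G$, every concave transductive bound $f$ for $G$, and every binary labeling, makes at most $3\min\{22f(\Phi),\delta,\Phi^{\mathrm{res}}\}+2$ expected mistakes. Here $\delta$ is the merging degree of the partition into maximal connected sets of constant label.*

PROOF. CGA makes at most $\delta$ mistakes however the neighbors are chosen [6, Theorem 1]. Simulate INVADE, CGA and the random walk, each with its own visited set. When one of them chooses $q$, we must draw a neighbor that is new to that simulation. We know the weights from $q$ to the nodes already visited in reality, and the total weight to the others. So we can decide which of these two groups the neighbor comes from, and take a real step only for the second.

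Always advance a simulation with the fewest mistakes, and stop when all nodes have been visited in reality. The three counts differ by at most one. Their sum is thus at most $3M+2$, where $M$ is the number of mistakes in the completed run of any one simulation. Take expectations. □

### 5.2. Competing with self-directed learners

The next bound also covers the case where the competitor must handle a cutsize $R$ times larger.

**Theorem 2.** *Let $K>0$, $R\ge1$ and $S=S_G(RK)$. If $\Phi(\boldsymbol y)\le K$, the expected loss of INVADE is at most*
$$4S\Big(1+\frac1R\ln\frac n{2S}\Big).$$

PROOF. Put $p=\lfloor2S\rfloor$ and $\lambda=RK/p$. No partition into $p+1$ parts has crossing weight at most $RK$. Otherwise, independent uniform labels on its parts would force $(p+1)/2>S$ expected mistakes.

Starting from $\{V\}$, repeatedly split a part along a cut of weight at most $\lambda$ in its induced subgraph. By the previous observation, this stops after fewer than $p$ splits. We obtain at most $p$ parts, within which every cut has weight greater than $\lambda$.

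Consider the graph formed by the edges inside parts with $X_e\le s$. Let $c(s)$ be its number of components minus the number of parts. If a part has $k\ge2$ components, the edges between them weigh at least $k\lambda/2$. By memorylessness, $c(s)$ drops by one at rate at least $\lambda c(s)/2$, so $\mathbb E\,c(s)\le ne^{-\lambda s/2}$.

At most $p+c(s)$ edges of $T$ have $X_e>s$. The edges with $X_e\le s$ contribute expected loss at most $sK$. Choosing $s=(2/\lambda)\ln(n/p)$ gives the bound $2p\big(1+R^{-1}\ln(n/p)\big)$. This is nondecreasing in $p$ on $(0,n]$, and $p\le2S\le n$. □

### 5.3. Lower bounds

We now show that the logarithm is unavoidable. The explorer may be randomized, may steer by the labels, and may use any prediction rule.

**Theorem 3.** *Let $m$ be a sufficiently large even integer and let $N\ge1$ be an integer. For every explorer there is an unweighted graph with at most $10Nm^4$ nodes, and a binary labeling of cutsize $N$, such that both label classes induce $m$-edge-connected subgraphs and the explorer makes at least $N\ln m/(20m)$ expected mistakes.*

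Each cut edge will join the ends of two long chains of hubs. In each hub, the way forward is hidden among dead ends, and occasionally it is among the last to be found. The explorer must therefore be willing to search a hub almost exhaustively. It cannot recognize the final hub of a chain, and searching that hub exposes it to the cut edge.

PROOF OF THEOREM 3. *The graph.* Let $D=2m^2$. A *block* is a clique with $D$ upper nodes and $D$ lower nodes, each group numbered $1,\dots,D$.

A *branch* of length $L$ contains blocks $B_1,\dots,B_L$, called *hubs*. We say that $B_i$ has depth $i$, and call its lower nodes *ports*. Each hub $B_i$ has $m$ child blocks and a map $g_i:\{1,\dots,D\}\to\{1,\dots,m\}$. Port $p$ of $B_i$ is joined to upper node $p$ of child $g_i(p)$. For $i<L$, child number $c_i$ of $B_i$ is the hub $B_{i+1}$. All other children are *leaves* and have no further edges. The length $L$, the indices $c_i$, and the values $g_i(p)$ are independent and uniform on $\{1,\dots,m\}$.

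A *gadget* consists of two independent branches, labeled $+1$ and $-1$. Choose a uniform port in the last hub of each, delete the edges from these two ports to their children, and join the two ports. We call this new edge the *link*. The gadget is *good* if, for every hub, each of the $m$ indices has more than $m$ preimages under $g_i$. By the Chernoff bound, it fails to be good with probability at most $\varepsilon=2m^2e^{-m/4}$.

Take $N$ independent gadgets, each conditioned to be good. For each sign, add a root clique of $ND$ nodes with that label, and match it to the upper nodes of the first hubs of that sign. Exploration starts in a root.

There are at most $2N(4m^4+6m^2)\le10Nm^4$ nodes, and the cut edges are the $N$ links. Each label class is a tree of cliques of size greater than $m$, in which adjacent cliques are joined by at least $m$ edges. It is therefore $m$-edge-connected. Every node has at most one neighbor outside its clique.

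*A game on one gadget.* Initially, the two first hubs are revealed to a player. Revealing a block shows its nodes, its label, its child number, which of its nodes have outside neighbors, and its edges to revealed blocks. A revealed node is *open* if it has a neighbor in an unrevealed block. In each move the player selects an open node and predicts the label of that block, which is then revealed. Play continues until no node is open.

Fix all gadgets but one. A player on the remaining gadget can simulate the explorer, drawing the random neighbors itself. When a draw enters an unrevealed block, the explorer sees a new node whose only visited neighbor is $q_t$, whichever block this is. The player can thus obtain the explorer's prediction and use it as a move. Every mistake of the player is a mistake of the explorer in this gadget. After fixing all random bits, it suffices to show that every deterministic player makes at least $\ln m/(20m)$ expected mistakes on a random good gadget.

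*A change of measure.* We first consider an unconditioned gadget. We compare it with a reference instance, with law $\Pr_0$, that consists of two independent branches of length exactly $m$ and no link. Call a history $h$ of the reference game *critical of order $k$* if:

- the deepest revealed hub of each branch has depth at most $m/2$;
- the next move is at a port $p$ of one of these two hubs, say $B$;
- $B$ has exactly $k$ unrevealed children and $u\ge2$ open ports.

Let $i$ be the depth of $B$, and $i'$ the depth reached in the other branch. For an open port $p'$ of $B$, define an event $A(h,p')$ in the gadget: the history $h$ occurs, $B$ is the last hub of its branch, the link is at $p'$, and the other branch has length greater than $i'$.

Since the player is deterministic, a history occurs exactly when the hidden data agree with it. Under $\Pr_0$, the hub $B$ contributes the factor
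$$m^{-(D-u)}(k/m)^{u}\cdot(k/m)$$
to the probability of $h$. Indeed, its closed ports have prescribed images, while its open ports and $c_i$ must avoid the revealed children. In $A(h,p')$, the corresponding factor is
$$D^{-1}m^{-(D-u)}(k/m)^{u-1},$$
because there is no next hub and the image of $p'$ is unconstrained. The two lengths contribute $m^{-1}(1-i'/m)$, and all other factors are equal. Hence
$$\Pr\big(A(h,p')\big)=\Pr\nolimits_0(h)\cdot\frac{1-i'/m}{mD}\Big(\frac mk\Big)^2\ge\frac{\Pr_0(h)}{4mk^2}.$$

If the player predicts the label of $B$ after $h$, it errs on $A(h,p)$. Otherwise it errs on $A(h,p')$ for any open $p'\ne p$. Let $C_k$ count the critical histories of order $k$ met in the reference game. The number $M$ of mistakes on the gadget then satisfies
$$\mathbb EM\ge\sum_{k=4}^m\frac{\mathbb E_0C_k}{4mk^2}. \tag{5}$$

*Counting critical histories.* In the reference game, suppose the first $j$ revealed children of a nonfinal hub are leaves. The next one is then a hub with probability $1/(m-j)$. We may therefore generate the game as follows. Draw an independent uniform $\nu\in\{1,\dots,m\}$ for each nonfinal hub, independently of the maps $g_i$, and declare its $\nu$-th revealed child to be the next hub.

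Let $Z_k^+$ and $Z_k^-$ count the hubs of depth at most $m/2$ with $\nu>m-k$ in the two branches. They are independent binomial variables with mean $k/2$ and variance at most $k/2$. For $k\ge4$,
$$\mathbb E_0\min\{Z_k^+,Z_k^-\}=\frac k2-\frac12\mathbb E_0|Z_k^+-Z_k^-|\ge\frac{k-\sqrt k}2\ge\frac k4 .$$

Suppose the reference instance is good. This event has probability at least $1-\varepsilon$ and is independent of the variables $\nu$. The player eventually reveals a hub of depth $m/2+1$. When this first happens, every hub of depth at most $m/2$ in that branch with $\nu>m-k$ has produced a critical history of order $k$. Thus $C_k\ge\min\{Z_k^+,Z_k^-\}$, and (5) gives
$$\mathbb EM\ge\frac{1-\varepsilon}{16m}\sum_{k=4}^m\frac1k\ge\frac{(1-\varepsilon)\ln(m/4)}{16m}.$$

There are at most $2m^2$ moves, so conditioning on a good gadget lowers this expectation by at most $2m^2\varepsilon$. For large $m$, what remains is at least $\ln m/(20m)$. Summing over the gadgets proves the bound on average over the random graph, and hence for some graph. □

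To interpret Theorem 3, recall that for even $m$ an $m$-edge-connected graph has $m/2$ edge-disjoint spanning trees [20]. A self-directed learner can pick one at random in each of the two parts and predict along it. On *every* labeling it makes at most $2+2\Phi/m$ expected mistakes. Three choices of $N$ are informative.

- **The price of exploration.** For $N=m$, we have $S_G(N)\le4$, while the explorer makes $\Omega(\log n)$ mistakes.
- **Tightness of Theorem 2.** For $N=\lfloor Sm/R\rfloor$, with $S\ge1$ and $1\le R\le m$, we have $S_G(RN)\le2S+2$ and $n\le10Sm^5$. The explorer makes $\Omega\big((S/R)\log(n/S)\big)$ mistakes.
- **Necessity of concavity.** Fix $R$ and let $N=\lfloor m/(2R)\rfloor$. Every labeling of cutsize at most $RN$ is constant on both parts, so a transductive learner makes at most two mistakes on it. The explorer makes $\Omega((\log n)/R)$ mistakes at cutsize $N$.

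It remains to justify our two changes to the protocol of [6].

**Theorem 4.** *Modify the protocol in either of the following ways:*

*(a) an adversary chooses $i_t$ among the unvisited neighbors of $q_t$;*

*(b) the explorer learns only which residual weights are positive.*

*For every even $m\ge2$ and every explorer, there is an unweighted graph with $O(m^2)$ nodes and transductive bound $4+96\Phi/m$, and a binary labeling of cutsize at most $10m$, on which the explorer makes at least $m/4$ expected mistakes.*

PROOF. A *pod* is a clique of $m+1$ equally labeled nodes, one of which is its *tip*. To attach a pod to a pair of oppositely labeled nodes, join its tip to the node whose label differs from the pod's, and join its other $m$ nodes to the other node. Each pod contributes one cut edge.

(a) Attach $m$ pods to a single pair $u_+,u_-$, and start at $u_+$. The first $m/2$ pods get independent uniform labels, and pod $j+m/2$ gets the label opposite to that of pod $j$. The degrees of $u_+$ and $u_-$ then do not depend on these labels.

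Pods can be entered only from $u_\pm$. Whenever the explorer selects one of these two nodes, the adversary returns a neighbor in the first untouched pod, if there is one. The new node has exactly one visited neighbor. For each of the first $m/2$ pods, its label is independent of everything seen so far. This forces $m/4$ expected mistakes.

(b) Take two oppositely labeled *core* cliques of $m$ nodes each, and start in one of them. For $j=1,\dots,10m$, add nodes $v_{j,+}$ and $v_{j,-}$, each joined to the whole core of its sign. Attach to each such pair a pod with an independent uniform label.

For each $j$, consider the first step with $q_t\in\{v_{j,+},v_{j,-}\}$. Nothing observed before this step depends on the label of pod $j$. If the core adjacent to $q_t$ is fully visited, then $i_t$ lies in the pod, its only visited neighbor is $q_t$, and the explorer errs with probability $1/2$.

If that core is not fully visited, then $i_t$ is a core node with probability at least $1/4$, because with probability $1/2$ the node $q_t$ has only one neighbor in the pod. There are $2m$ core nodes, so the expected number of steps of this second kind is at most $8m$. The explorer therefore makes at least $(10m-8m)/2=m$ expected mistakes.

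In both constructions, any two nodes with the same label are joined by a chain of at most six cliques of size $m+1$, in which consecutive cliques intersect. Their effective resistance is thus at most $12/(m+1)$, and Fact 1 gives the transductive bound. Finally, fix pod labels for which the expected number of mistakes is at least its average. □

On these instances, INVADE makes $O(1)$ expected mistakes in the protocol of Section 2, while either modification forces $\Omega(\sqrt n)$.

## 6. Computational complexity

INVADE stores a label, a residual weight and a key for each visited node, and keeps the keys in a binary heap. Each node is inserted once. Each edge is processed once, when its second endpoint is visited, and causes at most one key update. It can then be discarded.

Counting arithmetic and sampling as unit operations, the total time is $O(|E|\log n)$ and the working space is $O(n)$. These match the bounds for CGA on binary labels [6], and they hold for every label space. The Ising model and the competing learner appear only in the analysis.

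## 7. Conclusions and open questions

For concave cutsize bounds, choosing where to explore compensates for not knowing the graph, up to a constant factor. A learner with both advantages gains a further logarithmic factor in the worst case, and no more.

Several questions remain. The adversary in Lemma 2 uses an order that is correlated with the labels. Does Theorem 1 still hold against transductive learners that are told the order in advance? Our argument also relies on symmetric weights, and we do not know the right benchmark for directed exploration, as in web crawling. Finally, the factor 22 has not been optimized, and the best possible constant is unknown.

## References

[1] D. Aldous, The random walk construction of uniform spanning trees and uniform labelled trees, SIAM Journal on Discrete Mathematics 3 (1990) 450–465.

[2] N. Anari, S. Oveis Gharan, Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP, in: Proc. FOCS, 2015.

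[3] J. Baligacs, C. Coester, M. Zbysiński, Constant-competitive online graph exploration, arXiv:2612.00170, 2026.

[4] A. Broder, Generating random spanning trees, in: Proc. FOCS, 1989.

[5] N. Cesa-Bianchi, C. Gentile, F. Vitale, Fast and optimal prediction of a labeled tree, in: Proc. COLT, 2009.

[6] N. Cesa-Bianchi, C. Gentile, F. Vitale, Predicting the labels of an unknown graph via adaptive exploration, Theoretical Computer Science 412 (2011) 1791–1804.

[7] N. Cesa-Bianchi, C. Gentile, F. Vitale, G. Zappella, Random spanning trees and the prediction of weighted graphs, Journal of Machine Learning Research 14 (2013) 1251–1284.

[8] P. Easo, F. Severo, V. Tassion, Counting minimal cutsets and $p_c<1$, Forum of Mathematics, Pi (2025).

[9] R. Edwards, A. Sokal, Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm, Physical Review D 38 (1988) 2009–2012.

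[10] J. Fakcharoenphol, B. Kijsirikul, Low congestion online routing and an improved mistake bound for online prediction of graph labeling, arXiv:0809.2075, 2008.

[11] S. Goldman, R. Sloan, The power of self-directed learning, Machine Learning 14 (1994) 271–294.

[12] G. Grimmett, The Random-Cluster Model, Springer, 2006.

[13] I. Hartarsky, F. Severo, A. Teixeira, Weighted isoperimetry implies percolation, arXiv:2609.07768, 2026.

[14] M. Herbster, Exploiting cluster-structure to predict the labeling of a graph, in: Proc. ALT, 2008.

[15] M. Herbster, G. Lever, M. Pontil, Online prediction on large diameter graphs, in: Proc. NIPS, 2008.

[16] M. Herbster, S. Pasteris, S. Ghosh, Online prediction at the limit of zero temperature, in: Proc. NIPS, 2015.

[17] M. Herbster, M. Pontil, Prediction on a graph with a Perceptron, in: Proc. NIPS, 2006.

[18] D. Karger, Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm, in: Proc. SODA, 1993.

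[19] A. Montanari, Estimating random variables from random sparse observations, European Transactions on Telecommunications 19 (2008) 385–403.

[20] C. Nash-Williams, Edge-disjoint spanning trees of finite graphs, Journal of the London Mathematical Society 36 (1961) 445–450.

[21] OpenAI, The strong thin tree conjecture, preprint, github.com/openai/math, 2026.

[22] R. Peierls, On Ising's model of ferromagnetism, Proceedings of the Cambridge Philosophical Society 32 (1936) 477–481.

[23] G. Sokolov, M. Thiessen, M. Akhmejanova, F. Vitale, F. Orabona, Self-directed node classification on graphs, in: Proc. ALT, 2025.

[24] D. Wilkinson, J. Willemsen, Invasion percolation: a new form of percolation theory, Journal of Physics A 16 (1983) 3365–3376.
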